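# Stabilization without a Coordinator in Linear-Quadratic Stochastic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration for a stochastic differential game needs a mean-square-stabilizing initial gain profile. The available homotopy for constructing one merges all players into a single controller. We ask whether the players can follow the homotopy themselves, each taking one policy-iteration step on its own cost before the artificial drift shift is reduced. We assume positive definite state and own-control weights, positive semidefinite cross weights, and joint mean-square stabilizability. We prove that the stability margin is bounded below by an inverse polynomial in the largest gain used so far. Hence this selfish homotopy terminates unless the gains diverge. It always terminates if the noise caused by every nonzero input spans the state space. It can fail otherwise, as we show with a deterministic two-player game with cross weights. In a shifted version of that game, ordinary sequential policy iteration loses its stability margin exponentially fast. Finally, a sufficiently small virtual noise restores termination in every game of the class. The number of steps is then polynomial in the dimensions, the magnitudes of the data, and the inverse noise intensity.

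**Index Terms.** Differential games, homotopy, mean-square stability, multiplicative noise, policy iteration, stability margin.

## I. Introduction

Policy iteration (PI) for an infinite-horizon linear-quadratic problem is defined only at stabilizing gains. A standard way to obtain a first such gain is to shift the drift, or discount the cost, until the zero gain is stabilizing, and then to remove the shift gradually. For a single controller this has been analyzed in deterministic [2]–[4] and stochastic [5] settings. The homotopy for deterministic games in [6] requires that each player be able to stabilize the system alone.

Handwerker, Thömmes, Günther, Varga, and Hohmann [1] treat games with state- and control-dependent noise under joint stabilizability. They give two algorithms. The first is a sequential PI in which the players improve their own costs in turn, and every update preserves mean-square stability. The second is a homotopy that initializes the first. It sets the game aside, and one auxiliary controller, which knows all input matrices, minimizes one cost.

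This raises the question whether the auxiliary controller is needed. Since each selfish update preserves stability, the updates can be interleaved with reductions of the shift. However, the shift can only be reduced by an amount proportional to the current stability margin, and the preservation theorem of [1] says nothing about this margin. The single-controller arguments bound it through a common cost. In a game, each update may raise the costs of all other players, and the updates need not converge at a fixed shift.

Two recent results concern the boundary of the stabilizing set in games. For deterministic games, Thömmes et al. [7] prove that the natural and quasi-Newton policy-gradient flows do not lose stability at a finite gain. For stochastic games, Handwerker et al. [8, Lemma 2] show that at an equilibrium with small margin the value matrices of all players are dominated by a common critical mode, provided the critical eigenvalue is uniformly simple. Our analysis also rests on agreement between the players near the boundary. It has to cover full PI steps with noise, profiles that are not equilibria, a moving shift, and critical eigenvalues of arbitrary multiplicity.

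To our knowledge, the question has not been considered before. For jointly stabilizable games, our contributions are:

1. A quantitative form of the preservation theorem of [1]. The stability margin of sequential PI is at least an inverse polynomial in the largest gain used so far. While the gains are bounded, it recovers from an arbitrarily small value in a doubly logarithmic number of sweeps (Theorem 1).
2. A proof that the selfish homotopy terminates unless the gains diverge (Theorem 2), a condition on the noise that excludes divergence for all weights (Corollary 2), and a game in which the homotopy stalls (Theorem 4).
3. A version with virtual noise that terminates for all weights, with a polynomial bound on the number of steps when the noise is small enough (Theorem 3).

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\succeq$ is the semidefinite order. Adjoints of operators on symmetric matrices refer to the inner product $\operatorname{tr}(XY)$.

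## II. Problem Formulation

Players $i=1,\dots,N$ choose inputs $u_i\in\mathbb R^{m_i}$, stacked into $u\in\mathbb R^m$. The state $x\in\mathbb R^n$ obeys

$$dx=(Ax+Bu)\,dt+\sum_{l=1}^q(C_lx+D_lu)\,dW_l ,$$

where $B=[B_1\cdots B_N]$, $D_l=[D_{l1}\cdots D_{lN}]$, and the $W_l$ are independent Brownian motions. The model of [1] is the case $q=1$. Player $i$ has the cost

$$\mathbb E\int_0^\infty\Big(x^\top Q_ix+\sum_j u_j^\top R_{ij}u_j\Big)dt,\qquad Q_i\succ0,\quad R_{ii}\succ0,\quad R_{ij}\succeq0 .$$

The players use feedback $u_i=-K_ix$, and $K\in\mathbb R^{m\times n}$ is the stacked profile. Put

$$A(K)=A-BK,\qquad C_l(K)=C_l-D_lK,\qquad S_i(K)=Q_i+\sum_jK_j^\top R_{ij}K_j .$$

Multiplying a player's cost by a positive constant does not change the gains or shifts computed below. We therefore assume $Q_i\succeq I$. With $\kappa$ the largest norm of a weight,

$$I\preceq S_i(K)\preceq\kappa(I+K^\top K).\tag{1}$$

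For a shift $b\in\mathbb R$, define

$$\mathcal L_{K,b}(X)=A(K)^\top X+XA(K)-2bX+\sum_lC_l(K)^\top XC_l(K).$$

We call $(K,b)$ *admissible* if the closed loop with drift $A(K)-bI$ is mean-square stable, and $K$ *stabilizing* if $(K,0)$ is admissible. A pair is admissible if and only if $\mathcal L_{K,b}(X)\prec0$ for some $X\succ0$. In that case $-\mathcal L_{K,b}$ and its adjoint are invertible, and their inverses preserve the semidefinite order [9].

For an admissible pair, let

$$P_i(K,b)=-\mathcal L_{K,b}^{-1}(S_i(K)),\qquad U(K,b)=-\mathcal L_{K,b}^{-1}(I),\qquad v(K,b)=\|U(K,b)\| .$$

The matrix $P_i$ is the value matrix of player $i$. Since $\mathcal L_{K,b}(U)\preceq-U/v$, second moments decay at a rate of at least $1/v$. We use $1/v$ as the stability margin.

**Assumption 1 (Joint stabilizability).** A stabilizing profile exists.

No player is assumed to be able to stabilize the system alone.

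**Problem 1.** Determine when the stability margin of sequential PI can tend to zero.

**Problem 2.** Construct a stabilizing profile from $K=0$ by player-wise PI steps, without a controller that knows all input matrices.

## III. The Selfish Homotopy

This section combines the two algorithms of [1]. Fix any cyclic order of the players, and let $i_k$ be the player who moves at step $k$. A *sweep* consists of $N$ consecutive steps.

**Algorithm 1 (Selfish homotopy).** Choose $\eta\in(0,1)$ and

$$\beta>\max\Big\{0,\ \tfrac12\lambda_{\max}\Big(A+A^\top+\sum_lC_l^\top C_l\Big)\Big\}.$$

Set $K^0=0$ and $b_0=\beta$. While $b_k>0$, player $i=i_k$ does the following.

1. *Policy evaluation:* compute $P^k=P_i(K^k,b_k)$.
2. *Policy improvement:* obtain $K^{k+1}$ by changing only the block $K_i$, so that

$$R_{ii}K_i^{k+1}=B_i^\top P^k+\sum_lD_{li}^\top P^kC_l(K^{k+1}).\tag{2}$$

3. *Shift reduction:* set

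$$\nu_k=\lambda_{\min}\big((P^k)^{-1/2}S_i(K^{k+1})(P^k)^{-1/2}\big),\qquad b_{k+1}=b_k-\eta\nu_k/2 .$$

Equation (2) is the improvement step of [1]. It is linear in $K_i^{k+1}$, with coefficient matrix

$$H_k=R_{ii}+\sum_lD_{li}^\top P^kD_{li}\succ0 .$$

The mover needs the current closed-loop matrices, the shift, and its own gain, input matrices, and running cost $S_i(K)$. It needs neither the costs nor the input matrices of the others.

A *run* is a sequence generated by steps 1–3 from any admissible pair with $0\le b_0\le\beta$. In a run, step 3 may use any factor $\eta_k\in[0,\eta]$ in place of $\eta$, and the sequence is considered as long as $b_k\ge0$. Sequential PI as defined in [1] is the run with $b_0=0$ and $\eta_k\equiv0$. We write $\mathcal L_k$, $U_k$, and $v_k$ for the quantities at $(K^k,b_k)$.

**Lemma 1 (Preservation of admissibility).** *Let $(K^k,b_k)$ be admissible, $i=i_k$, and $\Delta_k=K_i^{k+1}-K_i^k$. Then*

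$$\mathcal L_{k+1}(P^k)\preceq-(1-\eta)S_i(K^{k+1})-\Delta_k^\top H_k\Delta_k .\tag{3}$$

*Hence all pairs of a run are admissible. If Algorithm 1 terminates, its last profile is stabilizing.*

*Proof.* As in [1, Thm. 1], expand $\mathcal L_k(P^k)+S_i(K^k)=0$ around $K^{k+1}$. The terms linear in $\Delta_k$ cancel by (2), which leaves

$$\mathcal L_{K^{k+1},b_k}(P^k)+S_i(K^{k+1})=-\Delta_k^\top H_k\Delta_k .$$

Reducing the shift adds $\eta_k\nu_kP^k\preceq\eta S_i(K^{k+1})$ to the left side. This gives (3). The pair $(0,\beta)$ is admissible, with $X=I$. Finally, increasing the shift preserves admissibility, so an admissible pair with $b\le0$ has a stabilizing profile. ∎

Suppose that $\|K^k\|,\|K^{k+1}\|\le M$, where $M\ge1$. Put $s=2\kappa M^2$ and $\chi=s/(1-\eta)$. Then (1) and (3) give

$$U_k\preceq P^k\preceq sU_k,\qquad U_{k+1}\preceq\frac{P^k}{1-\eta},\qquad \frac1{\|P^k\|}\le\nu_k\le\frac s{\|P^k\|}.\tag{4}$$

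In particular, $v_{k+1}\le\chi v_k$ and $P^{k+1}\preceq\chi P^k$. These bounds still allow the margin to decay geometrically.

## IV. Stability Margins along a Run

This section addresses Problem 1. If the value matrices stay very large, a rescaled limit of the run solves homogeneous versions of the evaluation and improvement equations. We first show that such a limit cannot persist through a whole sweep.

### A. Critical Sweeps

**Lemma 2 (A critical sweep excludes stabilizability).** *Let $b\in\mathbb R$. Let $K^0,\dots,K^N$ be profiles such that $K^{k+1}$ differs from $K^k$ only in block $i_k$, where $i_0,\dots,i_{N-1}$ are all the players. Let $X_0,\dots,X_N\succeq0$ be nonzero matrices with a common kernel. Suppose that*

$$\mathcal L_{K^k,b}(X_k)=0,\qquad 0\le k\le N,\tag{5}$$

$$B_{i_k}^\top X_k+\sum_lD_{li_k}^\top X_kC_l(K^{k+1})=0,\qquad 0\le k<N.\tag{6}$$

*Then no pair $(\bar K,b)$ is admissible.*

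The difficulty is that (6) makes each player stationary for a different matrix $X_k$. The proof extracts one matrix for which all players are stationary on a common subspace. Step 3 uses the dissipation identity of Lindblad [10], in the way it is used for fixed points of quantum dynamical semigroups [11].

*Proof.* Write $A_k=A(K^k)-bI$, $C_{lk}=C_l(K^k)$, and $\mathcal L_k=\mathcal L_{K^k,b}$.

*Step 1: Passing to a quotient.* Let $\mathcal N$ be the common kernel, and let $x\in\mathcal N$. From $x^\top\mathcal L_k(X_k)x=0$ we get $C_{lk}x\in\mathcal N$. Then $\mathcal L_k(X_k)x=0$ gives $A_kx\in\mathcal N$. Thus $A_k$ and $C_{lk}$ act on $\mathcal V=\mathbb R^n/\mathcal N\neq\{0\}$. We regard $B$ and $D_l$ as maps into $\mathcal V$ and keep the notation. On $\mathcal V$, equations (5) and (6) still hold, and $X_k\succ0$.

Let $\mathcal Y_k=\{Y\succeq0:\mathcal L_k^*(Y)=0\}$. The flow $e^{t\mathcal L_k^*}$ preserves the compact convex set $\{Y\succeq0:\operatorname{tr}(X_kY)=1\}$. Any limit point of the time averages of a trajectory is therefore a nonzero element of $\mathcal Y_k$.

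Let $\mathcal R_k\ne\{0\}$ be the range of an element of $\mathcal Y_k$ of maximal rank. It contains the range of every element of $\mathcal Y_k$. The kernel argument above, applied to $\mathcal L_k^*$, shows that $\mathcal R_k$ is invariant under $A_k$ and all $C_{lk}$.

*Step 2: The subspaces $\mathcal R_k$ are nested.* Fix $k<N$, and put $F=A_k-A_{k+1}$ and $E_l=C_{lk}-C_{l,k+1}$. Multiplying the transpose of (6) by the change of $K_{i_k}$ gives

$$X_kF=-\sum_lC_{l,k+1}^\top X_kE_l .\tag{7}$$

Expanding (5) and using (7) yields

$$\mathcal L_{k+1}(X_k)=-\sum_lE_l^\top X_kE_l .\tag{8}$$

Let $Y\in\mathcal Y_{k+1}$ have maximal rank. Pairing (8) with $Y$ gives $E_lY=0$ for all $l$, and then (7) gives $FY=0$. So the two closed loops coincide on $\mathcal R_{k+1}$. Consequently $Y\in\mathcal Y_k$ and $\mathcal R_{k+1}\subseteq\mathcal R_k$. Moreover, $\mathcal L_{k+1}(X_k)Y=0$.

*Step 3: Comparing two players' matrices.* Choose coordinates on $\mathcal V$ in which $X_{k+1}=I$. Abbreviate $X=X_k$, $\mathcal L=\mathcal L_{k+1}$, $\hat A=A_{k+1}$, and $\hat C_l=C_{l,k+1}$. By (5),

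$$\hat A+\hat A^\top+\sum_l\hat C_l^\top\hat C_l=0 .\tag{9}$$

With $[X,Z]=XZ-ZX$, a direct expansion using (9) gives

$$\mathcal L(X^2)-\mathcal L(X)X-X\mathcal L(X)=\sum_l[X,\hat C_l]^\top[X,\hat C_l].$$

Pair this identity with $Y$. The left side contributes zero, since $\mathcal L^*(Y)=0$ and $\mathcal L(X)Y=0$. Hence $[X,\hat C_l]Y=0$ for all $l$. By (9),

$$\mathcal L(X)=[X,\hat A]+\sum_l\hat C_l^\top[X,\hat C_l],$$

so $[X,\hat A]Y=0$ as well. It follows that $\mathcal L^*(XYX)=X\mathcal L^*(Y)X=0$. By maximality of $Y$ and invertibility of $X$, we have $X\mathcal R_{k+1}=\mathcal R_{k+1}$.

Now define

$$\mathcal Z_k=\{(X_ky,\ X_kC_{1k}y,\ \dots,\ X_kC_{qk}y):y\in\mathcal R_k\}.$$

Since $X$ maps $\mathcal R_{k+1}$ onto itself and commutes there with each $\hat C_l$,

$$\mathcal Z_{k+1}=\{(X_ky,\ X_kC_{1,k+1}y,\ \dots,\ X_kC_{q,k+1}y):y\in\mathcal R_{k+1}\}.$$

This identity does not depend on the coordinates, and it has two consequences. By Step 2, $\mathcal Z_{k+1}\subseteq\mathcal Z_k$. By (6), the map

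$$(w_0,\dots,w_q)\mapsto B_i^\top w_0+\sum_lD_{li}^\top w_l$$

vanishes on $\mathcal Z_{k+1}$ for $i=i_k$. Therefore this map vanishes on $\mathcal Z_N$ for every player $i$.

*Step 4: A certificate.* Take coordinates with $X_N=I$, and now let $\hat A=A_N$ and $\hat C_l=C_{lN}$. Then (9) holds, and Step 3 gives

$$B^\top y+\sum_lD_l^\top\hat C_ly=0,\qquad y\in\mathcal R_N .\tag{10}$$

Let $\Pi$ be the orthogonal projection of $\mathcal V$ onto $\mathcal R_N$. For $x\in\mathbb R^n$, write its class in $\mathcal V$ as $y+z$, with $y\in\mathcal R_N$ and $z\perp\mathcal R_N$. Define the nonzero matrix $\tilde X\succeq0$ on $\mathbb R^n$ by $x^\top\tilde Xx=\|y\|^2$.

For any profile $\bar K$, put $w=(K^N-\bar K)x$. Then

$$\begin{aligned}x^\top\mathcal L_{\bar K,b}(\tilde X)x&=2y^\top(\hat Ay+\hat Az+Bw)+\sum_l\|\hat C_ly+\Pi(\hat C_lz+D_lw)\|^2\\&=\sum_l\|\Pi(\hat C_lz+D_lw)\|^2\ \ge0 .\end{aligned}$$

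Here the terms quadratic in $y$ cancel by (9). The terms bilinear in $y$ and $z$ add up to $-2(\hat Ay)^\top z=0$. The terms bilinear in $y$ and $w$ cancel by (10).

If $(\bar K,b)$ were admissible, $\mathcal L_{\bar K,b}(\tilde X)\succeq0$ would imply $\tilde X\preceq0$, a contradiction. ∎

### B. Bounds on the Margin

Let $M_k=\max\{1,\|K^0\|,\dots,\|K^k\|\}$ and $T=nN$. An *$M$-window* is a run of $T$ steps, starting with any player, in which all profiles have norm at most $M$ and all shifts lie in $[0,\beta]$.

**Theorem 1 (Recovery of the margin).** *Let Assumption 1 hold, and fix $\eta$ and $\beta$.*

*(i) For every $M\ge1$ there are $c>0$ and $\theta\in(0,1)$ such that every $M$-window satisfies*

$$v_T\le c\,(1+v_0)^\theta .$$

*(ii) There are $c,p>0$, depending only on the game, the order, $\eta$, and $\beta$, such that every run satisfies*

$$v_k\le c\,(1+v_0)\,M_k^{\,p}.$$

*Proof.* We first prove the following claim. For all $M\ge1$ and $\gamma>0$, every $M$-window with sufficiently large $v_0$ satisfies $v_T\le\gamma v_0$.

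Suppose not. Then there is a sequence of $M$-windows, all starting with the same player, with $v_0\to\infty$ and $v_T>\gamma v_0$. By (4),

$$\gamma\chi^{-T}\le\|P^k\|/v_0\le s\chi^T,\qquad 0\le k\le T,$$

where $P^T$ is the value matrix of the next mover. In particular, $\nu_k\to0$ for $k<T$. Along a subsequence, the profiles converge, all shifts converge to one number $b\ge0$, and $P^k/v_0\to X_k\neq0$.

Dividing the evaluation equation and (2) by $v_0$ shows that the limits satisfy (5) and (6) throughout the window. Also $X_{k+1}\preceq\chi X_k$, so the kernels increase with $k$. The $n+1$ matrices $X_0,X_N,\dots,X_{nN}$ have ranks in $\{1,\dots,n\}$. Hence the kernel is constant over one full sweep. By Lemma 2, no pair $(\bar K,b)$ is admissible. This contradicts Assumption 1, since $b\ge0$, and proves the claim.

We now use two facts from real algebraic geometry [12]. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A positive semialgebraic function of one variable is asymptotic at infinity to a positive multiple of a rational power. The set of windows, with $M$ as a parameter, is semialgebraic, and so are $v_0$ and $v_T$ as functions on it.

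For (i), let $\varphi(r)$ be the supremum of $1$ and of $v_T$ over all $M$-windows with $v_0\le r$. This function is finite by (4), nondecreasing, and semialgebraic. By the claim it is $o(r)$. Its growth exponent is therefore less than one, which gives (i).

For (ii), let $\Lambda(M)$ be the supremum of $1$ and of $v_0$ over all $M$-windows with $v_T>v_0$. It is finite by the claim, nondecreasing, and semialgebraic. So it is bounded by a polynomial in $M$.

Apply this with $M=M_k$, and divide the first $k$ steps into windows and fewer than $T$ remaining steps. Each window either does not increase $v$ or ends with $v\le\chi^T\Lambda(M)$. Thus

$$v_k\le\chi^T\max\{v_0,\ \chi^T\Lambda(M_k)\}.$$

Since $\chi=2\kappa M_k^2/(1-\eta)$, statement (ii) follows. ∎

By (i), a run with gains bounded by $M$ attains, and then keeps, a margin that is independent of $v_0$. It does so after $O(1+\log\log(3+v_0))$ sweeps, with constants that depend on $M$. The proof does not give explicit values for $\theta$ or $p$.

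### C. Consequences

The fixed-point characterization in [1] applies to runs that converge inside the stabilizing set. This proviso can now be dropped.

**Corollary 1 (Limits of sequential PI).** *Every limit point of a bounded run with $b_k\equiv0$ is stabilizing. If the run converges, its limit is a stabilizing linear feedback Nash equilibrium.*

*Proof.* Assumption 1 holds because $K^0$ is stabilizing. By Theorem 1, the matrices $U_k$ are bounded. A limit point $K$ therefore satisfies $\mathcal L_{K,0}(U)=-I$ for some $U\succeq0$. Necessarily $U\succ0$, since $x^\top\mathcal L_{K,0}(U)x\ge0$ for $x\in\ker U$. So $K$ is stabilizing.

If $K^k\to K$, then (2) holds at $K$ for every player by continuity. For a stabilizing unilateral deviation $\tilde K$ of player $i$, completing the square gives $\mathcal L_{\tilde K,0}(P_i(K,0))+S_i(\tilde K)\succeq0$. Hence $P_i(\tilde K,0)\succeq P_i(K,0)$. ∎

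**Theorem 2 (Termination or divergence).** *Under Assumption 1, either Algorithm 1 terminates with a stabilizing profile, or $k^{-a}M_k\to\infty$ for some $a>0$.*

*Proof.* Suppose that the algorithm does not terminate. Then $\sum_k\nu_k\le2\beta/\eta$. By (4) and Theorem 1(ii), $\nu_k\ge c'M_k^{-p-2}$ for some $c'>0$. The nonincreasing sequence $M_k^{-p-2}$ is therefore summable, and hence is $o(1/k)$. Take $a=1/(p+2)$. ∎

**Corollary 2 (Spanning control noise).** *Let Assumption 1 hold. Suppose that for every $u\ne0$ the vectors $D_1u,\dots,D_qu$ span $\mathbb R^n$. Then Algorithm 1 terminates for all weights and every cyclic order.*

*Proof.* By compactness there is $c_0>0$ such that

$$\sum_l(D_lu)^\top X(D_lu)\ge c_0\|u\|^2\qquad\text{whenever }X\succeq0,\ \|X\|=1 .$$

Let $(K,b)$ be admissible with $0\le b\le\beta$. Choose $X\succ0$ of norm one with $\mathcal L_{K,b}(X)\prec0$. Evaluating this inequality at a unit vector $x$ with $\|Kx\|=\|K\|$ gives

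$$\tfrac{c_0}2\|K\|^2<\sum_l\|C_l\|^2+2\big(\|A\|+\beta+\|B\|\|K\|\big).$$

So the gains are bounded, and Theorem 2 applies. ∎

The spanning condition requires $q\ge n$. It holds for almost all $(D_1,\dots,D_q)$ when $q\ge n+m-1$. Indeed, it fails only if $w^\top D_lu=0$ for all $l$ and some unit vectors $w,u$. These pairs form a manifold of dimension $n+m-2$, and each imposes $q$ independent linear conditions on the data.

## V. Homotopy with Virtual Noise

This section solves Problem 2 under Assumption 1 alone. The drift shift is already an artificial change of the model, and Corollary 2 suggests a second one. Artificial multiplicative noise has been used for robust single-controller design [13]. Here it prevents the gains from diverging.

Fix $\varepsilon>0$. Add $n(n+m)$ independent noise channels, whose matrices $[C_l\ D_l]$ run through $\sqrt\varepsilon$ times the standard basis of $\mathbb R^{n\times(n+m)}$. The Lyapunov operator of this *augmented game* is

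$$\mathcal L^\varepsilon_{K,b}(X)=\mathcal L_{K,b}(X)+\varepsilon\operatorname{tr}(X)\,\Omega(K),\qquad \Omega(K)=I+K^\top K .$$

The improvement step becomes

$$(R_{ii}+\varepsilon\operatorname{tr}(P^k)I)K_i^{k+1}=B_i^\top P^k+\sum_lD_{li}^\top P^kC_l(K^{k+1}).\tag{11}$$

Here and below, $\mathcal L$ and sums over $l$ refer to the original channels. The only new information that the mover needs is $K^\top K$.

**Algorithm 2 (Selfish homotopy with virtual noise).** Apply Algorithm 1 to the augmented game, with $\beta$ chosen for that game.

For admissible $(K,b)$, put

$$V(K,b)=-\mathcal L_{K,b}^{-1}(\Omega(K)),\qquad J(K,b)=\operatorname{tr}V(K,b).$$

Let $J^\star$ be the infimum of $J(K,0)$ over stabilizing profiles.

**Lemma 3 (Augmented admissibility).** *A pair $(K,b)$ is admissible for the augmented game if and only if it is admissible and $\varepsilon J(K,b)<1$.*

*Proof.* Suppose that $X\succ0$ and $\mathcal L^\varepsilon_{K,b}(X)=-S\prec0$. Then $\mathcal L_{K,b}(X)\prec0$, and

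$$X=-\mathcal L_{K,b}^{-1}(S)+\varepsilon\operatorname{tr}(X)\,V(K,b).\tag{12}$$

Taking traces gives $\varepsilon J<1$. The converse follows from $\mathcal L^\varepsilon_{K,b}(V)=-(1-\varepsilon J)\Omega(K)$. ∎

**Theorem 3 (Termination with virtual noise).** *Let Assumption 1 hold.*

*(i) If $\varepsilon J^\star<1$, Algorithm 2 terminates with a profile that stabilizes the original system.*

*(ii) If $\varepsilon J^\star<1/2$, it terminates after at most $\Gamma^{c}$ steps. Here $c$ is an absolute constant, and $\Gamma\ge2$ is any upper bound on*

$$n,\ m,\ q,\ \kappa,\ \beta,\ \varepsilon,\ 1/\varepsilon,\ 1/\eta,\ \|A\|,\ \|B\|,\ \|C_l\|,\ \|D_l\| .$$

*The bound holds from every starting pair that is admissible for the augmented game and has $0<b\le\beta$.*

*(iii) If $J^\star$ is unknown, use $\varepsilon=2^{-j}$ for $2^{j^2}$ steps in stage $j=1,2,\dots$, and let each stage continue from the last pair. This procedure terminates with a stabilizing profile.*

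*Proof.* By Lemma 3, the augmented game is stabilizable when $\varepsilon J^\star<1$. It also satisfies the spanning condition. Corollary 2 and Lemma 3 give (i).

For (ii), write $f\lesssim g$ if $f\le\Gamma^{c}g$ for an absolute constant $c$. Note that $N\le m\le\Gamma$. We consider only indices with $b_k>0$. Let $V_k$ and $J_k$ be the values of $V$ and $J$ at $(K^k,b_k)$, and put

$$Y_k=-(\mathcal L_k^*)^{-1}(I),\qquad \mu_k=1-\varepsilon J_k\in(0,1),\qquad t_k=\operatorname{tr}P^k ,$$

where $P^k$ is the mover's value matrix in the augmented game. We show that $\mu_k$ cannot remain small for a whole sweep.

*Uniform bounds.* We have $J_k=\operatorname{tr}(Y_k\Omega(K^k))<1/\varepsilon$. Evaluating $\mathcal L_k^*(Y_k)=-I$ at an eigenvector of $Y_k$ gives

$$\lambda_{\min}(Y_k)\ge\frac1{2\|A(K^k)-b_kI\|}.$$

Consequently $\varepsilon\|K^k\|^2\le2(\|A\|+\beta+\|B\|\|K^k\|)$. Hence $\|K^k\|$, $\|V_k\|$, $\|Y_k\|$, and $\|Y_k^{-1}\|$ are all $\lesssim1$. Since $-\mathcal L_k^{-1}$ preserves order and $U_k\preceq V_k$, also $\|\mathcal L_k^{-1}(Z)\|\lesssim\|Z\|$ for symmetric $Z$.

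Apply (12) to $P^k$. The matrix $P^k/t_k-\varepsilon V_k$ is positive semidefinite with trace $\mu_k$, and $\mu_kt_k=\operatorname{tr}(Y_kS_{i_k}(K^k))$. Together with (1), this gives

$$\|P^k/t_k-\varepsilon V_k\|\le\mu_k,\qquad \mu_k\lesssim1/t_k\lesssim\mu_k,\qquad \mu_k\lesssim\nu_k .\tag{13}$$

If $b_{k+1}>0$, then (4) also gives $\nu_k\lesssim\mu_k$.

*Size of a step.* In the augmented game $H_k\succeq\varepsilon t_kI$. So (3) gives

$$\mathcal L_{k+1}(P^k)+\varepsilon t_k\Omega(K^{k+1})\preceq-\varepsilon t_k\Delta_k^\top\Delta_k .$$

Pairing this with $Y_{k+1}$ yields $\varepsilon\operatorname{tr}(Y_{k+1}\Delta_k^\top\Delta_k)\le\mu_{k+1}$. Therefore

$$\|\Delta_k\|^2\lesssim\mu_{k+1}.\tag{14}$$

*Progress in a sweep.* Suppose that $b_{k+N}>0$, and let $\mu=\max_{k\le j\le k+N}\mu_j$. For $k\le j\le k+N$, the bounds above give

$$\|K^j-K^k\|+|b_j-b_k|\lesssim\sqrt\mu .$$

The identity

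$$\mathcal L_k(V_j-V_k)=(\mathcal L_k-\mathcal L_j)(V_j)+\Omega(K^k)-\Omega(K^j)$$

then gives $\|V_j-V_k\|\lesssim\sqrt\mu$. Define

$$G=B^\top V_k+\sum_lD_l^\top V_kC_l(K^k)-K^k .$$

Divide (11) at step $j<k+N$ by $\varepsilon t_j$, and use (13) and the last two estimates. This shows that block $i_j$ of $G$ has norm $\lesssim\sqrt\mu$. Every player moves during the sweep, so $\|G\|^2\lesssim\mu$.

We finish with the usual gradient-domination argument [14]. Choose a stabilizing $\bar K$ with $\varepsilon J(\bar K,0)\le1/2$, and put $\Delta=\bar K-K^k$. Since $b_k>0$,

$$\mathcal L_{\bar K,0}(V_k)+\Omega(\bar K)\succeq-\Delta^\top G-G^\top\Delta+\Delta^\top\Delta\succeq-G^\top G .$$

Pair this with $-(\mathcal L_{\bar K,0}^*)^{-1}(I)$, whose trace is at most $J(\bar K,0)$. We obtain

$$J_k\le J(\bar K,0)\,(1+\|G\|^2).$$

Hence $1-\mu\le\frac12(1+\|G\|^2)$, that is, $1\le2\mu+\|G\|^2\lesssim\mu$.

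By (13), one of any $N+1$ consecutive steps therefore reduces the shift by an amount $\eta\nu_j/2\gtrsim1$. The total reduction needed is at most $\beta$. This proves (ii).

For (iii), choose $\beta$ for $\varepsilon=1/2$. By Lemma 3, reducing $\varepsilon$ preserves augmented admissibility. For large $j$, statement (ii) applies to stage $j$ with $\Gamma=2^j$, and $2^{j^2}>2^{cj}$. ∎

Like the bound on continuation steps in [1, Sec. V], the bound in (ii) depends on the magnitude of a stabilizing cost. It is not a bound in terms of the bit length of the data.

## VI. A Game in Which the Homotopy Stalls

We now show that the divergent alternative in Theorem 2 occurs. Cross weights are known to cause divergence of policy-gradient dynamics in scalar games; see the discussion in [7]. In the following example, such a divergence in one state direction drives a second closed-loop mode to the stability boundary.

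Consider the noise-free double integrator with two players,

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B_1=B_2=\begin{bmatrix}0\\1\end{bmatrix}.$$

With $\delta=1/50$, the weights, given here without normalization, are

$$x^\top Q_ix=\delta^2x_1^2+16(x_2-x_1)^2,\qquad R_{11}=R_{22}=1,\qquad R_{12}=R_{21}=9 .$$

Either player can stabilize this system alone, and $\beta=1$ is a valid initial shift.

**Theorem 4 (Stalling).** *Start from $K^0=0$ and $b_0=1$, with arbitrary factors $\eta_k\in[0,1)$. Then $b_k>0.99$ for all $k$. For every $k\ge1$, the matrix $A(K^k)$ has a real eigenvalue in $[\,b_k-1.1\cdot2^{-k},\ b_k)$. In particular, Algorithm 1 does not terminate, and none of its iterates is stabilizing.*

*Proof.* At shift $b$, use the coordinates $x_1$ and $w=x_2-bx_1$, and write $K_hx=y_hx_1+z_hw$ for $h=1,2$. The input matrices are unchanged. The shifted closed-loop matrix is

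$$\begin{bmatrix}0&1\\-d&-\zeta\end{bmatrix},\qquad d=b^2+y_1+y_2,\qquad \zeta=2b+z_1+z_2 .$$

Let $i$ be the mover, $j$ the other player, and $e=1-b$. The mover's running cost has entries

$$S_{11}=\delta^2+16e^2+y_i^2+9y_j^2,\qquad S_{12}=-16e+y_iz_i+9y_jz_j,\qquad S_{22}=16+z_i^2+9z_j^2 .$$

Its value matrix has entries

$$p_{12}=\frac{S_{11}}{2d},\qquad p_{22}=\frac{S_{22}+2p_{12}}{2\zeta},\qquad p_{11}=\zeta p_{12}+dp_{22}-S_{12}.$$

The improvement step replaces $(y_i,z_i)$ by $(p_{12},p_{22})$. Reducing the shift by $\gamma$ then replaces each $y_h$ by $y_h-\gamma z_h$ and leaves $z_h$ unchanged.

We claim that before step $k$,

$$0\le e\le14\delta^2(1-2^{-k}),\qquad |y_i|\le\delta,\qquad |y_j|\le27\delta^2,\qquad 0\le2z_i\le z_j,\tag{15}$$

and that $z_j\ge2^{k+1}$ if $k\ge1$. This holds for $k=0$.

Assume it for some $k$. Then $e$, $|y_i|$, and $|y_j|$ are at most $\delta$. Therefore

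$$0.9<d<1.1,\qquad S_{11}\le27\delta^2,\qquad 0<p_{12}\le15\delta^2 .$$

Since $b\le1$,

$$S_{22}-4z_j\zeta\ge(z_i-2z_j)^2+(z_j-4)^2\ge0 .$$

Thus $p_{22}\ge2z_j$. For $k=0$ we have $p_{22}\ge4$ directly, so $p_{22}\ge2^{k+2}$ in all cases.

Next, $S_{12}\le\delta(z_i+9z_j)\le0.1\,p_{22}$, which gives $p_{11}\ge p_{22}/2$. After the improvement step, the $(1,1)$ entry of the running cost is still at most $27\delta^2$. The number $\nu_k$ is the minimum of a Rayleigh quotient. Testing it on the first coordinate vector gives

$$\gamma=\eta_k\nu_k/2\le27\delta^2/p_{22}.$$

It follows that

$$|p_{12}-\gamma p_{22}|\le27\delta^2,\qquad |y_j-\gamma z_j|\le40.5\,\delta^2\le\delta,\qquad \gamma\le14\delta^2\,2^{-k-1}.$$

With the roles of the players exchanged, these bounds and $p_{22}\ge\max\{2z_j,2^{k+2}\}$ prove the claim for $k+1$.

Hence $b_k\ge1-14\delta^2>0.99$. For $k\ge1$ we have $\zeta\ge2^{k+1}$, so $\lambda^2+\zeta\lambda+d$ has a real root in $[-2d/\zeta,0)\subset[-1.1\cdot2^{-k},0)$. Adding $b_k$ gives the stated eigenvalue, which is positive. The initial closed loop $A$ is not stable either. ∎

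Since the factors $\eta_k$ may vanish, performing additional sweeps at each level of the shift does not help. The choice $\eta_k\equiv0$ is the sequential PI of [1] for the game with the stable drift $A-I$, started at $K=0$. All of its iterates are stabilizing, but a closed-loop eigenvalue tends to zero exponentially fast. The dependence on the gains in Theorem 1 therefore cannot be removed.

For this plant, the Riccati equation of the regulator with unit weights gives $J^\star=(1+\sqrt2)^{3/2}/\sqrt2<3$. By Theorem 3, Algorithm 2 stabilizes the double integrator for every $\varepsilon\in(0,1/3]$, whatever the players' weights.

## VII. Conclusion

In a jointly stabilizable game, players who improve only their own costs cannot lose the stability margin while their gains stay bounded. They therefore complete the stabilizing homotopy without an auxiliary controller unless their gains diverge. Divergence is impossible under spanning control noise, but it does occur in a deterministic game with two players and two states. A sufficiently small virtual noise excludes it in every jointly stabilizable game and gives a polynomial bound on the number of updates. The stalling example uses positive cross weights. We do not know whether the unmodified homotopy can stall when $R_{ij}=0$ for all $j\ne i$.
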